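\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Incremental PCA: Unconditional Convergence Rates\\ and the Price of Starting Early}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The methods of Krasulina (1969) and Oja (1982) estimate the top eigenvector of a covariance matrix from i.i.d.\ samples in $\R^d$, using $O(d)$ space and step sizes $c/n$. Existing $O(1/n)$ bounds discard an event of probability $\delta$ and start the clock at a time $n_o$ that grows as $\delta\to0$. For both methods we bound the expected error by $O(1/n)$ with no event discarded, from a starting time that involves neither $d$ nor $\delta$. For Oja's method the bound covers every $n_o\ge0$. We also show that the delay is necessary: starting at zero can raise the number of samples needed from polynomial in $d$ to $e^{\Theta(\sqrt d)}$ for Oja's method, and can destroy the $1/n$ rate of Krasulina's.
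\end{abstract}

\section{Introduction}

In high dimension, principal component analysis (PCA) is often carried out incrementally, so that the covariance matrix never has to be stored. The two oldest schemes for the top eigenvector keep a single vector and revise it whenever a data point $X_n\in\R^d$ arrives \cite{K69,O82}:
\begin{align}
V_n&=V_{n-1}+\gamma_n\Big(X_nX_n^T-\frac{(X_n\cdot V_{n-1})^2}{|V_{n-1}|^2}\,I\Big)V_{n-1},\tag{Krasulina}\\
V_n&=\frac{(I+\gamma_nX_nX_n^T)V_{n-1}}{|(I+\gamma_nX_nX_n^T)V_{n-1}|}.\tag{Oja}
\end{align}
Let the data have covariance $A$, with eigenvalues $\lambda_1>\lambda_2\ge\cdots\ge\lambda_d$ and top unit eigenvector $v$, and let $|X_n|^2\le B$. The error at time $n$ is
$$\Psi_n=1-\frac{(V_n\cdot v)^2}{|V_n|^2}.$$

Balsubramani, Dasgupta and Freund \cite{BDF13} gave finite-sample rates for both schemes. They take $\gamma_n=c/n$ with $c=c_o/(2(\lambda_1-\lambda_2))$ and $c_o>2$, and start at a time $n_o\gtrsim(c^2B^2d^2/\delta^4)\ln(1/\delta)$. Their main theorem bounds the expectation of $\Psi_n$, \emph{restricted to an event of probability $1-\delta$}, by a constant times
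\begin{equation}
\frac{c^2B^2}{(c_o-2)n}+\Big(\frac d{\delta^2}\Big)^{5/(2\ln2)}\Big(\frac{n_o+1}{n+1}\Big)^{c_o/2}.\label{eq:bdf}
\end{equation}
They ask whether the analysis extends to $n_o=0$.

In this paper we remove the restriction from the expectation and the factors $d$ and $\delta$ from the starting time. We then determine what goes wrong at $n_o=0$.

\subsection{The algorithm}

We study the procedure of \cite{BDF13} without modification.
\begin{enumerate}
\item Choose an integer starting time $n_o\ge0$.
\item Draw $V_{n_o}$ from the uniform distribution on the unit sphere, independently of the data.
\item At each time $n>n_o$, read $X_n$ and apply the chosen update with step size $\gamma_n$.
\end{enumerate}

\subsection{Initialization}

Once no event is discarded, unlucky initializations must be paid for. A rough calculation suggests the price. The correlation $V_{n_o}\cdot v$ is below $\epsilon$ in absolute value with probability about $\epsilon\sqrt d$. In the absence of noise, it has been amplified by a factor $(n/n_o)^{c_o/2}$ by time $n$. The error is therefore still constant with probability about $\sqrt d\,(n_o/n)^{c_o/2}$. We will see that this term is unavoidable, and that noise does not worsen its exponent.

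\subsection{The setting of the starting time}\label{sec:example}

Both updates only turn a direction, so one might expect large early steps to be harmless. The following distribution shows otherwise. Fix $\lambda_2<\lambda_1\le2\lambda_2$ and $d\ge3$, put $B=2(d-1)\lambda_2$, and let
\begin{equation}
X=\begin{cases}\pm\sqrt{2\lambda_1}\,e_1&\text{with probability $1/4$ each,}\\
\text{a uniform vector of length $\sqrt B$ in $e_1^\perp$}&\text{with probability $1/2$.}\end{cases}\label{eq:hard}
\end{equation}
Its covariance is $\mathrm{diag}(\lambda_1,\lambda_2,\dots,\lambda_2)$. A small unnormalized Oja step increases the logarithm of the first coordinate by about $\gamma_n\lambda_1$ on average. It increases the logarithm of the length of the remaining part by about $\gamma_n\lambda_2+\gamma_n^2B\lambda_2/2$. The second-order term gives the wrong subspace a lead of order $c^2B\lambda_2/n_o$, and the eigengap wins back only $(c_o/2)\ln(n/n_o)$. So the recovery time should be exponential in the lead. Theorem~\ref{thm:lower} makes this precise.

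\subsection{A single sample space}

The analysis in \cite{BDF13} shows that $V_n$ is likely to stay away from the equator $v^\perp$, and excludes the realizations on which it does not. With a starting time that is independent of $d$, the noise can be far larger than the initial correlation, and the iterates may well cross the equator.

Instead we condition on the data and regard $V_n\cdot v$ as a function of the initial vector. If this function has a large gradient, then few initial vectors end up near the equator. The gradient is a product of random matrices applied to $v$. Our main tool is a dimension-free lower bound on such products, which remains effective on the rare data sequences where the product is far from its mean.

\subsection{Main result}

Throughout, $d\ge2$ and the setting is as follows.
\begin{enumerate}
\item[(A1)] The data are independent copies of a centered vector $X\in\R^d$ with covariance $A$.
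\item[(A2)] $|X|^2\le B$ almost surely.
\item[(A3)] The gap $\Delta=\lambda_1-\lambda_2$ is positive.
\item[(A4)] $\gamma_n=c/n$, where $c=c_o/(2\Delta)$ and $c_o\ge2$.
\end{enumerate}
Let $P=I-vv^T$, and define
$$\sigma^2=\E\big[(X\cdot v)^2|PX|^2\big]\le B\lambda_1,\qquad q=c\sqrt{B\lambda_1}.$$
There are absolute constants $A_o,A_1,A_2$ for which the next three theorems hold. All expectations are over the entire sample space.

\begin{thm}\label{thm:oja}
Run the Oja update from any starting time $n_o\ge0$, and let $n_1=\max(n_o,\lceil A_oq^2\rceil)$. For every $n>n_o$,
$$\E\Psi_n\le A_1\left(\frac{c^2\sigma^2}{c_on}+\frac{c^2B^2}{n^2}+\Gamma\sqrt d\,\Big(\frac{n_1}n\Big)^{c_o/2}\right).$$
Here $\Gamma=1$ if $n_o\ge A_oq^2$, and otherwise
$\Gamma=(ecB)^{A_1c\lambda_1}\exp\big(\tfrac12\min(\pi q,\,q^2/n_o)\big)$, with $q^2/0=\infty$.
\end{thm}

\begin{thm}\label{thm:kras}
Run the Krasulina update from a starting time $n_o\ge A_oc^2B^2\ln(ecB)$. For every $n>n_o$,
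$$\E\Psi_n\le\frac{A_1c^2\sigma^2}{c_on}+\sqrt d\,\Big(1+d\,e^{-n_o/(A_1c^2B^2)}\Big)\Big(\frac{A_1n_o}n\Big)^{c_o/2}.$$
\end{thm}

Both bounds are $O(1/n)$, including at $c_o=2$, where (\ref{eq:bdf}) is infinite. The factor $(d^2/\delta^4)\ln(1/\delta)$ in the starting time of \cite{BDF13} becomes $\lambda_1/B\le1$ for Oja's method and $\ln(ecB)$ for Krasulina's. The next theorem shows that a starting time much below $q^2$ carries an exponential penalty.

\begin{thm}\label{thm:lower}
Let the data follow (\ref{eq:hard}) with $d\ge A_2$. Put $j=\max(n_o,q)$ and $\mu=q^2/j$, and suppose that $\mu\ge A_2$. Then the Oja update has $\E\Psi_n\ge1/2$ whenever
$$A_2\,j\le n\le j\,\big(d\,e^{\mu/A_2}\big)^{1/c_o}.$$
In the same range, the Krasulina update has $\E\Psi_n\ge1/2$ if $n_o\ge4c\lambda_1$, and $\E\Psi_n\ge2^{-1-4c\lambda_1}$ otherwise.
\end{thm}

Now take $n_o=0$, and let $n^*$ be the time after which Oja's method always has $\E\Psi_n\le1/4$. Theorem~\ref{thm:oja} gives, for every distribution,
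$$\ln n^*\le\frac\pi2\,\frac{\sqrt{B\lambda_1}}\Delta+O\Big(\frac{\lambda_1}\Delta\ln(ecB)+\ln d\Big).$$
For (\ref{eq:hard}) with large $d$, Theorem~\ref{thm:lower} gives $\ln n^*=\Omega(\sqrt{B\lambda_1}/\Delta)$. The two agree up to a constant factor whenever $d\ge\ln^2(ecB)$. For instance, if $\lambda_1=2\lambda_2$ and $c_o$ is fixed, then $n^*=e^{\Theta(\sqrt d)}$, whereas $O(d^{1+1/c_o})$ samples suffice when $n_o=\lceil A_oq^2\rceil$.

\subsection{Related work}

The dependence on dimension and variance in (\ref{eq:bdf}) has been much improved for Oja's method. Jain et al.\ \cite{JJKNS16} treated the iterate as a random matrix product applied to a Gaussian vector, a viewpoint that we adopt, and matched the matrix Bernstein rate. Allen-Zhu and Li \cite{AL17} and Huang, Niles-Weed and Ward \cite{HNW21} handle several eigenvectors. Sharper rates for sub-Gaussian data appear in \cite{LWLZ18,L21,XL26}, and gap-free rates under a second moment assumption in \cite{GKTY26}. Rates for Krasulina's method are studied in \cite{C18,T19,RB20}.

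The closest bound to Theorem~\ref{thm:oja} is Theorem~1 of Pham, Rinaldo and Sarkar \cite{PRS26}, which extends \cite{JJKNS16} and already has the variance $\sigma^2$. In our setting it gives error $\mathrm{poly}(1/\delta)\,(c^2\sigma^2/(c_on)+d(n_o/n)^{c_o})$ with probability $1-\delta$, provided $n_o\gtrsim q^2/\delta$. A fixed schedule is thus left with a fixed failure probability, however long it runs. To our knowledge, the earlier finite-sample $1/n$ bounds from a random start all tie the schedule to $\delta$ or to the horizon, and none covers the steps $c/n$ from time zero. Exponential dependence on large early steps is familiar from upper bounds for convex stochastic gradient descent \cite{MB11}, where the iterates are unbounded.

We borrow several tools. Lemma~\ref{lem:convex} is a discrete form of the logarithmic convexity method for backward uniqueness \cite{AN67}. Exterior powers are classical in the study of random matrix products \cite{BL85} and were applied to incremental PCA in \cite{PRS26}. The martingale estimates follow \cite{P94,HNTW22}, and the integration by parts behind Theorem~\ref{thm:smallball} is the standard device of Malliavin calculus \cite{N06}. The last step for Krasulina's method uses the drift calculation of \cite{BDF13}.

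\section{Outline of proof}

This section states the steps leading to Theorems~\ref{thm:oja} and~\ref{thm:kras}. Each is proved in the appendix.

We write $|\cdot|$ for Euclidean length and $\widehat u=u/|u|$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Also $\|Y\|_{L^p}=(\E|Y|^p)^{1/p}$, with the Frobenius norm inside if $Y$ is a matrix. The letter $C$ denotes absolute constants that do not depend on $A_o$. Let $a=c\Delta=c_o/2$, so that $1\le a\le c\lambda_1\le cB$. For Krasulina's update put $n_1=n_o$. Define
$$m=c^2B\lambda_1/n_1\quad\text{(Oja)},\qquad m=c^2B^2/n_1\quad\text{(Krasulina)}.$$
Since $m\le1/A_o$, we may assume that $m$ is smaller than any given absolute constant. In both cases $cB\le c^2B\lambda_1\le mn_1$.

\subsection{The change over a window of time}

For $k>n_1$, let $h_k=c\ln\frac k{k-1}\ge\gamma_k$ and
$$L_k=e^{-h_k\lambda_1}(I+\gamma_kX_kX_k^T),\qquad S_k=\E L_k,\qquad D=\lambda_1I-A.$$
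The scalar factor cancels the growth along $v$. We have $L_k\succeq e^{-h_k\lambda_1}I$ and $0\preceq S_k\preceq e^{-h_kD}$, as well as
\begin{equation}
\|L_k-S_k\|\le\gamma_kB\le m,\qquad\|L_k-S_k\|_F\le2\gamma_kB,\qquad\E(L_k-S_k)^2\preceq\gamma_k^2B\lambda_1I.\label{eq:noise}
\end{equation}
Up to scaling, Oja's update is $V\mapsto L_kV$. Krasulina's is a nonlinear perturbation of it.

\begin{lem}\label{lem:rem}
Up to scaling, Krasulina's update at time $k>n_1$ is $f_k(V)=L_kV+r_k(V)$, where $r_k$ is positively homogeneous of degree one and smooth away from $0$. With $\rho_k=C\gamma_k^2B^2$,
$$\|r_k'(V)\|\le\rho_k,\qquad\|r_k''(V)\|\le\rho_k/|V|,\qquad|f_k(V)|\ge e^{-h_k\lambda_1}|V|.$$
\end{lem}

A \emph{window} is an interval $W=(x,y]$ with real endpoints $n_1\le x\le y$. Let $L_W$ and $S_W$ be the products of the $L_k$ and of the $S_k$ over the integers $k\in W$, with later factors on the left. Define
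$$T_W=e^{-c\ln(y/x)D},\qquad s(W)=mn_1\Big(\frac1x-\frac1y+\frac1{x^2}\Big)\le2m.$$
These describe the noiseless evolution over $W$ and the amount of noise in $W$. The expression in parentheses is at least $\sum_{k\in W}k^{-2}$.

A \emph{perturbed product} over $W$ is any ordered product $\prod_{k\in W}(L_k+R_k)$ with $\|R_k\|\le\rho_k$. Let $\eta(W)$ be the supremum of $\|H-T_W\|$ over all perturbed products $H$. It depends only on the data in $W$.

Call a random variable $\eta\ge0$ \emph{$s$-small} if $\|\min(\eta,1)\|_{L^p}\le C_o\sqrt{ps}$ for all $p\ge2$. The absolute constant $C_o\ge 1$ is chosen so that the following holds.

\begin{lem}\label{lem:window}
Let $W=(x,y]$ be a window.
\begin{enumerate}
\item[(a)] (Oja) If $u$ is a fixed unit vector and $s\ge\max(s(W),cB/x)$, then $|L_W^Tu-T_Wu|$ is $s$-small.
\item[(b)] (Krasulina) $\|\eta(W)\|_{L^p}\le C_o\sqrt{p\,s(W)}$ for $2\le p\le2/s(W)$. Consequently $\eta(W)$ is $s(W)$-small, $\|\eta(W)\|_{L^{1/m}}\le C$, and $\Pr(\eta(W)>1/20)\le e^{-1/(Cs(W))}$.
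\end{enumerate}
\end{lem}

\subsection{A large deviation bound for products}

Noise could make a product very small by steering a vector into directions that $T_W$ contracts strongly. The next lemma shows that this requires the sum of the \emph{squared} errors to be large. The sum of the errors themselves does not matter, so we are free to use many windows.

\begin{lem}\label{lem:convex}
Let $0\preceq T_1\preceq\cdots\preceq T_N\preceq I$ be commuting symmetric matrices with $T_1v=v$. Let $u_0$ be a unit vector with $u_0\cdot v\ge0.9$, and suppose that $|u_i-T_iu_{i-1}|\le\eta_i|u_{i-1}|$ for $1\le i\le N$. If $\sum_i\eta_i^2\le1/100$, then $|u_N|\ge2^{-N}$.
\end{lem}

The hypothesis becomes more likely as the windows get shorter.

\begin{lem}\label{lem:sum}
Let $\eta_1,\dots,\eta_N$ be an adapted sequence in which $\eta_i$ is $s_i$-small conditionally on the past. If the constants $s_i$ satisfy $s_i\le s$ and $\sum_is_i\le2m$, then $\Pr(\sum_i\eta_i^2>1/100)\le e^{-1/(Cs)}$.
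\end{lem}

\subsection{The Oja update}

Let $M_n=L_{(n_1,n]}$. Cutting time into $N$ windows of equal noise loses a factor exponential in $N$, and fails with probability $e^{-N/(Cm)}$. For small $m$ this yields negative moments.

\begin{thm}\label{thm:neg}
For $n\ge n_1$ and every integer $N\ge1$, we have $\Pr(|M_n^Tv|<4^{-N})\le e^{-N/(Cm)}$. In particular, $\E|M_n^Tv|^{-4}\le C$.
\end{thm}

The other ingredients are upper bounds. Let $M_o$ be the ordered product of $I+\gamma_kX_kX_k^T$ over $n_o<k\le n_1$, which accounts for the large early steps.

\begin{lem}\label{lem:pos}
For $n\ge n_1$, let $u=M_n^Tv$, $\Pi=I-\widehat u\widehat u^T$ and $\epsilon_n=c^2\sigma^2/(an)+c^2B^2/n^2$. Then
\begin{enumerate}
\item[(a)] $\|PM_n\|_{L^4}^2\le C\epsilon_n+Cd(n_1/n)^{2a}$;
\item[(b)] $\E\big[|u|^2\|PM_n\Pi\|_F^2\big]\le Cd(n_1/n)^{2a}$;
\item[(c)] $\E\|M_o\|\le\Gamma$.
\end{enumerate}
\end{lem}

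Theorem~\ref{thm:oja} follows by integrating over the initial vector first and the data second.

\subsection{The Krasulina update}

Since only directions matter, we may take $V_{n_o}=g\sim N(0,I)$ and $V_k=f_k(V_{k-1})$. Fix $n$, and write $F(g)=V_n\cdot v$. This function is no longer linear. We first control all perturbed products at once, which covers its derivatives along every trajectory.

\begin{lem}\label{lem:good}
For an integer $N\ge1$, let $K=\min(n,Nn_o)$ and $\Lambda=(ecB)^{CN}$, for a suitable $C\ge2$. With probability at least $1-e^{-N/(Cm)}$, the data satisfy all of the following.
\begin{enumerate}
\item[(i)] $\eta((K,n])\le1/20$.
\item[(ii)] For integers $n_o\le j\le k\le K$, every perturbed product over $(j,k]$ has norm at most $\Lambda$.
\item[(iii)] For integers $n_o\le k\le K$, every perturbed product $H$ over $(n_o,k]$ has $|Hu|,|H^Tu|\ge1/\Lambda$ for all unit vectors $u$ with $u\cdot v\ge0.9$.
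\end{enumerate}
\end{lem}

On this event we construct a vector field along which $F$ increases everywhere. Integrating by parts along it shows that $F$ is rarely small.

\begin{thm}\label{thm:smallball}
There is a function $Q$ of the data, with $\|Q\|_{L^2}\le C(1+de^{-1/(Cm)})$, such that
$\Pr(|F(g)|\le\epsilon\mid\text{\rm data})\le Q\epsilon$ for all $\epsilon>0$.
\end{thm}

On the other hand, a large error forces $F$ to be small.

\begin{lem}\label{lem:cone}
There is a function $Y$ of the data, with $\|Y\|_{L^2}\le C^a$, such that $\Psi_n>1/4$ implies $|F(g)|\le Y(n_o/n)^a|g|$.
\end{lem}

Together these bound $\Pr(\Psi_n>1/4)$. On the complementary event the error contracts in expectation, and the resulting recurrence gives Theorem~\ref{thm:kras}.

\section{Further lower bounds}

Two more examples mark the limits of the upper bounds. The first shows that the term $\sqrt d\,(n_o/n)^{c_o/2}$ cannot be improved. In particular, the condition $c_o\ge2$ is necessary for an unconditional $1/n$ rate.

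\begin{thm}\label{thm:init}
Let $X=\pm\sqrt{\lambda_1}\,e_1$ with equal probabilities. For any $c_o>0$ and $n\ge n_o\ge\max(1,c_o^2)$, both updates satisfy $\E\Psi_n\ge C^{-1}\min\big(1,\sqrt d\,(n_o/n)^{c_o/2}\big)$.
\end{thm}

The second separates the two methods. Oja's method attains the rate $1/n$ eventually from any starting time, but Krasulina's need not.

\begin{thm}\label{thm:cube}
For any $c,B$ with $cB\ge2$, there is a distribution on $\R^2$ satisfying (A1)--(A4) on which the Krasulina update with $n_o=0$ has
$\E\Psi_n=\Omega\big(n^{-cB/3^{\lfloor cB\rfloor}}\big)$ as $n\to\infty$.
\end{thm}

The exponent is below $1/3$ and tends to zero as $c$ grows. This is caused by rare data sequences, so it does not rule out a $1/n$ bound on a restricted expectation.

\section{Open problems}

The factor $(ecB)^{A_1c\lambda_1}$ in $\Gamma$ comes from a crude treatment of the steps before $n_1$. Because of it, our upper and lower bounds do not match throughout the range $0\le n_o\le q^2$. Is the penalty in Theorem~\ref{thm:lower} the worst possible for every starting time?

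For Krasulina's method we need $n_o\gtrsim c^2B^2\ln(ecB)$, while the lower bound only asks for $c^2B\lambda_1$. The second term of Theorem~\ref{thm:kras} also has the optimal factor $\sqrt d$ only once $n_o\gtrsim c^2B^2\ln d$, and a factor of up to $2d^{3/2}$ before that. We do not know whether these losses are real.

Finally, it would be useful to have unconditional bounds for several eigenvectors.

\appendix

\section{The change over a window of time}

We use two published inequalities for random vectors in a Euclidean space. If $\E[Z\mid Y]=0$ and $p\ge2$, then by uniform smoothness (see \cite{HNTW22}, applied to column vectors),
\begin{equation}
\|Y+Z\|_{L^p}^2\le\|Y\|_{L^p}^2+(p-1)\|Z\|_{L^p}^2.\label{eq:smooth}
\end{equation}
For martingale differences $\xi_k$, the Rosenthal--Burkholder inequality \cite{P94} and the triangle inequality give
\begin{equation}
\Big\|\sum_k\xi_k\Big\|_{L^4}^2\le C\sum_k\big\|\E[|\xi_k|^2\mid\text{past}]\big\|_{L^2}+C\Big(\sum_k\E|\xi_k|^4\Big)^{1/2}.\label{eq:ros}
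\end{equation}
We also use the integral comparison
\begin{equation}
\sum_{k=1}^nk^{\theta-1}\le n^\theta(1/\theta+1/n)\qquad(\theta>0).\label{eq:sum}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:rem}}

Drop the index $k$. Krasulina's update sends $V$ to
\begin{equation}
\big(1-\gamma(X\cdot\widehat V)^2\big)\,(I+\gamma'XX^T)V,\qquad\gamma'=\frac\gamma{1-\gamma(X\cdot\widehat V)^2}.\label{eq:eff}
\end{equation}
Let $f(V)=e^{-h\lambda_1}(I+\gamma'XX^T)V$. Since $\beta=\gamma|X|^2\le1/2$, we have $\gamma'>0$, which gives the lower bound on $|f(V)|$. If $X=0$ then $r=0$. Otherwise
$$r(V)=e^{-h\lambda_1}\beta^2\,|V|\,\psi(\widehat X\cdot\widehat V)\,\widehat X,\qquad\psi(t)=\frac{t^3}{1-\beta t^2}.$$
The functions $\psi,\psi',\psi''$ are bounded by $C$ on $[-1,1]$. At $|V|=1$, the first two derivatives of $V\mapsto|V|$ and $V\mapsto\widehat V$ have operator norm at most $C$. The chain rule and homogeneity give the remaining bounds. \qed

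\medskip
In particular $r_k$, extended by $r_k(0)=0$, is $\rho_k$-Lipschitz. So $f_k(V)-f_k(V')=(L_k+R)(V-V')$ for some $R$ with $\|R\|\le\rho_k$. Thus trajectories, differences of trajectories, and Jacobians all evolve by perturbed products.

\subsection{Proof of Lemma~\ref{lem:window}}

We first compare $S_W$ with $T_W$. Looking at each eigenvalue, and using $c\lambda_1\ge1$,
$$\|S_k-e^{-h_kD}\|\le(h_k-\gamma_k)\lambda_1+(h_k\lambda_1)^2/2\le C\gamma_k^2\lambda_1^2.$$
Also $\sum_{k\in W}h_k=c\ln(\lfloor y\rfloor/\lfloor x\rfloor)$ is within $2c/x$ of $c\ln(y/x)$. All these matrices are contractions and $c^2\lambda_1^2\le mn_1$, so
\begin{equation}
\|S_W-T_W\|\le Cs(W)+2c\lambda_1/x\le C\sqrt{s(W)}.\label{eq:mismatch}
\end{equation}

(a) Apply the factors of $L_W^T$ and of $S_W$ to $u$ one at a time, in decreasing order of $k$, and let $z$ be the difference of the two vectors. Fix $t\le1$, and freeze $z$ as soon as $|z|\ge t$. Until then, step $k$ replaces $z$ by $S_kz+\xi$, where $\xi$ is $L_k-S_k$ applied to a vector of length at most $2$ that is independent of $X_k$. By (\ref{eq:noise}), $\xi$ has conditional mean zero, length at most $2s$, and conditional second moment at most $4\gamma_k^2B\lambda_1$.

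Let $\theta=t/(16s)$ and $\phi(z)=\cosh(\theta|z|)$. The Hessian of $\phi$ is at most $\theta^2\phi I$. Moreover $\phi(S_kz)\le\phi(z)$, and $\phi$ grows by at most a factor $e$ over a distance $1/\theta\ge2s$. By Taylor's theorem, step $k$ multiplies $\E\phi$ by at most $1+8\theta^2\gamma_k^2B\lambda_1$. Hence
$$\Pr\big(|L_W^Tu-S_Wu|\ge t\big)\le2e^{-\theta t+8\theta^2s}=2e^{-t^2/(32s)}.$$
Integrating over $t\in[0,1]$ and adding (\ref{eq:mismatch}) proves (a).

(b) Write $s=s(W)$ and let $ps\le2$. Fix the left endpoint $x'$ of a subwindow of $W$, and let $z_k=\|L_{(x',k]}-S_{(x',k]}\|_{L^p}$. By (\ref{eq:smooth}) and (\ref{eq:noise}),
$$z_k^2\le z_{k-1}^2+4p\gamma_k^2B^2(1+z_{k-1})^2\le z_{k-1}^2+8p\gamma_k^2B^2(1+z_{k-1}^2).$$
Therefore $z_k^2\le e^{8ps}-1\le Cps$. In particular, the operator norm of $L_{W'}$ has $L^p$ norm at most $C$ for every subwindow $W'$.

Expand a perturbed product according to the set $J$ of indices at which $R_k$ is chosen. The term indexed by $J$ has norm at most $\prod_{k\in J}\rho_k$ times the norms of the $|J|+1$ intervening products $L_{W'}$. These are independent and do not involve the $R_k$. So the supremum of $\|H-L_W\|$ has $L^p$ norm at most
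$$\sum_{J\ne\emptyset}C^{|J|+1}\prod_{k\in J}\rho_k\le C\big(e^{C\sum_{k\in W}\rho_k}-1\big)\le Cs.$$
Together with the bound on $z_k$ and (\ref{eq:mismatch}), this proves the moment bound.

For $p>2/s$ we have $\min(\eta(W),1)\le\sqrt{ps}$ trivially, so $\eta(W)$ is $s$-small. The value $p=1/m$ is allowed because $s\le2m$. The tail bound is Markov's inequality with $p=(20eC_o)^{-2}/s$. \qed

\section{A large deviation bound for products}

\subsection{Proof of Lemma~\ref{lem:convex}}

Let $T$ be symmetric, $u$ a unit vector, $\kappa=|Tu|^2$ and $u'=Tu+z$. Write $Tu'=[(T^2-\kappa I)u+Tz]+\kappa u$, and note that $u\cdot(T^2-\kappa I)u=0$. Expanding the squares gives
\begin{equation}
|Tu'|^2-\kappa|u'|^2=\big|(T^2-\kappa I)u+Tz\big|^2-\kappa|z|^2\ge-\kappa|z|^2.\label{eq:identity}
\end{equation}

Let $\kappa_i=|T_i\widehat u_{i-1}|^2\le1$, so that $\kappa_1\ge0.81$. If $\kappa_i\ge0.77$, then $|u_i|/|u_{i-1}|\ge\sqrt{0.77}-0.1\ge1/2$. Since $T_{i+1}^2\succeq T_i^2$, (\ref{eq:identity}) then gives
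$$\kappa_{i+1}\ge|T_i\widehat u_i|^2\ge\kappa_i-4\eta_i^2.$$
By induction, $\kappa_i\ge0.81-0.04=0.77$ for all $i$. So each step keeps at least half of the length. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}

Let $\bar\eta_i=\min(\eta_i,1)$ and $\theta=1/(4eC_o^2s)$. Using $p!\ge(p/e)^p$,
$$\E\big[e^{\theta\bar\eta_i^2}\mid\text{past}\big]\le1+\sum_{p\ge1}(2eC_o^2\theta s_i)^p\le\exp(4eC_o^2\theta s_i).$$
If $\sum_i\eta_i^2>1/100$, then also $\sum_i\bar\eta_i^2>1/100$. This has probability at most $\exp(-\theta/100+8eC_o^2\theta m)\le e^{-\theta/200}$. \qed

\section{The Oja update}

\subsection{Proof of Theorem~\ref{thm:neg}}

Let $x=\min\big(n,\,n_1\max(1,N/(c\lambda_1))\big)$. Since $(N/t)^t\le e^{N/e}$ for all $t>0$, the least singular value of $L_{(n_1,x]}$ is at least $(n_1/x)^{c\lambda_1}\ge2^{-N}$. This settles the case $x=n$.

Otherwise $x\ge n_1$ and $x\ge Nn_1/(c\lambda_1)\ge N$. Choose $n=y_0>y_1>\cdots>y_N=x$ with equally spaced reciprocals, and let $W_i=(y_i,y_{i-1}]$. The ratios $y_{i-1}/y_i$ decrease with $i$, so $T_{W_1}\preceq\cdots\preceq T_{W_N}$. Also
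$$s(W_i)\le mn_1\Big(\frac1{Nx}+\frac1{x^2}\Big)\le\frac{2m}N,\qquad\frac{cB}{y_i}\le\frac{c^2B\lambda_1}{Nn_1}=\frac mN.$$

Put $u_0=v$ and $u_i=L_{W_i}^Tu_{i-1}$. The vector $u_{i-1}$ is independent of the data in $W_i$. By Lemma~\ref{lem:window}(a), the error $\eta_i=|(L_{W_i}^T-T_{W_i})\widehat u_{i-1}|$ is therefore conditionally $(2m/N)$-small. Lemmas~\ref{lem:convex} and~\ref{lem:sum} give $|u_N|\ge2^{-N}$ with probability at least $1-e^{-N/(Cm)}$. Since $M_n^Tv=L_{(n_1,x]}^Tu_N$, the tail bound follows. Finally,
$$\E|M_n^Tv|^{-4}\le4^4+\sum_{N\ge1}4^{4(N+1)}e^{-N/(Cm)}\le C.\eqno\square$$

\subsection{Proof of Lemma~\ref{lem:pos}}

(a) For a unit vector $w$, expanding $|S_kw+(L_k-S_k)w|^4$ and using (\ref{eq:noise}) gives $\E|L_kw|^4\le1+11\gamma_k^2B\lambda_1$. Hence $\E|M_k^Tv|^4\le e^{11m}$ for every $k$. Next,
$$PM_n=S_{(n_1,n]}P+\sum_{k=n_1+1}^nS_{(k,n]}P(L_k-S_k)M_{k-1},\qquad\|S_{(k,n]}P\|\le(k/n)^a.$$
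Split $M_{k-1}=vv^TM_{k-1}+PM_{k-1}$, and note that $\E|P(L_k-S_k)v|^2\le\gamma_k^2\sigma^2$. For $p\in\{2,4\}$ this gives
$$\E\big[\|P(L_k-S_k)M_{k-1}\|_F^p\mid\text{past}\big]\le C\gamma_k^pB^{p-2}\big(\sigma^2|M_{k-1}^Tv|^p+B\lambda_1\|PM_{k-1}\|_F^p\big).$$
Let $\phi_n=\|PM_n\|_{L^4}^2$. By (\ref{eq:ros}),
$$n^{2a}\phi_n\le Cdn_1^{2a}+C\sum_kk^{2a}\gamma_k^2(\sigma^2+B\lambda_1\phi_{k-1})+C\Big(\sum_kk^{4a}\gamma_k^4B^2(\sigma^2+B\lambda_1\phi_{k-1}^2)\Big)^{1/2}.$$
Apply (\ref{eq:sum}) with $\theta=2a-1$ and $\theta=4a-3$, both of which are at least $a$. The terms containing $\sigma^2$ contribute at most
$$Cn^{2a}\Big(\frac{c^2\sigma^2}{an}+\Big(\frac{c^2\sigma^2}{an}\cdot\frac{c^2B^2}{n^2}\Big)^{1/2}\Big)\le Cn^{2a}\epsilon_n.$$
Since $(k/(k-1))^{2a}\le C$, the terms containing $\phi_{k-1}$ contribute at most $Cm\max_{k<n}k^{2a}\phi_k$, and we may assume $Cm\le1/2$. As $n^{2a}\epsilon_n$ is nondecreasing, (a) follows by induction on $n$.

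(b) Let $v_2,\dots,v_d$ be an orthonormal basis of $v^\perp$. Since $|u\wedge w|=|u|\,|\Pi w|$,
$$|u|^2\|PM_n\Pi\|_F^2=\sum_{i\ge2}|M_n^Tv\wedge M_n^Tv_i|^2.$$
For a symmetric matrix $G$, let $G^{[2]}$ act on the exterior square by $x\wedge y\mapsto Gx\wedge y+x\wedge Gy$. Its top eigenvalue is the sum of the top two eigenvalues of $G$. If $G$ has rank at most one, then $\wedge^2(I+G)=I+G^{[2]}$. Now
\begin{equation}
(I+\gamma_kX_kX_k^T)^2=I+G_k,\qquad G_k=(2\gamma_k+\gamma_k^2|X_k|^2)X_kX_k^T,\qquad\E G_k\preceq\theta_kA,\label{eq:G}
\end{equation}
where $\theta_k=2\gamma_k+\gamma_k^2B$. So for any unit element $\omega$ of the exterior square,
$$\E|(\wedge^2L_k)\omega|^2\le e^{-4h_k\lambda_1}\big(1+\theta_k(\lambda_1+\lambda_2)\big)\le\exp(-2h_k\Delta+2\gamma_k^2B\lambda_1).$$
By independence, each of the $d-1$ summands has expectation at most $e^{2m}(n_1/n)^{2a}$.

(c) If $n_o\ge A_oq^2$, then $M_o=I$. Otherwise let $H_k$ be the part of the product $M_o$ up to time $k$. Then $H_kH_k^T\succeq I$. Put $t_k=\E\tr(H_kH_k^T-I)$. By (\ref{eq:G}) and $\tr A\le B$, we have $t_k\le t_{k-1}+\theta_k(B+\lambda_1t_{k-1})$. Therefore
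$$\E\|M_o\|^2\le t_{n_1}+\frac B{\lambda_1}\le\frac B{\lambda_1}\prod_{k=n_o+1}^{n_1}\Big(1+\frac{2c\lambda_1}k+\frac{q^2}{k^2}\Big)\le cB\,(en_1)^{2c\lambda_1}\exp\int_{n_o}^\infty\ln\Big(1+\frac{q^2}{x^2}\Big)dx.$$
The integral is at most $q^2/n_o$, and its value over $(0,\infty)$ is $\pi q$. Since $n_1\le2A_oc^2B^2$ and $c\lambda_1\ge1$, the right side is at most $\Gamma^2$ for a suitable $A_1$. \qed

\subsection{Proof of Theorem~\ref{thm:oja}}

The bound is trivial for $n<n_1$, so let $n\ge n_1$. Then $V_n$ is proportional to $M_nM_og$, with $g\sim N(0,I)$. Take $u$ and $\Pi$ as in Lemma~\ref{lem:pos}, and put $z=M_o^Tu$ and $H=PM_n\Pi M_o$. Every factor of $M_o$ is $\succeq I$, so $|z|\ge|u|$. We have
$$v\cdot M_nM_og=z\cdot g,\qquad PM_nM_og=\frac{z\cdot g}{|u|}\,PM_n\widehat u+Hg.$$
Bounding the sine by the tangent,
\begin{equation}
\Psi_n\le2\min\Big(1,\frac{\|PM_n\|_F^2}{|u|^2}\Big)+2\min\Big(1,\frac{|Hg|^2}{(z\cdot g)^2}\Big).\label{eq:split}
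\end{equation}
By Cauchy--Schwarz, Theorem~\ref{thm:neg} and Lemma~\ref{lem:pos}(a), the first minimum has expectation at most
$$\min\big(1,C\epsilon_n+Cd(n_1/n)^{2a}\big)\le C\epsilon_n+C\sqrt d\,(n_1/n)^a.$$

For the second, fix the data and write $g=g_1\widehat z+g'$, with $g'\perp z$ independent of $g_1$. Then
$$\frac{|Hg|}{|z\cdot g|}\le\frac{\|H\|}{|z|}+\frac{|Hg'|}{|z|\,|g_1|}.$$
For $t\ge0$ we have $\E\min(1,t^2/g_1^2)\le4t/\sqrt{2\pi}$, and $\E|Hg'|\le\|H\|_F$. So the conditional expectation of the second minimum is at most $6\|H\|_F/|z|\le6\|M_o\|\,\|PM_n\Pi\|_F/|u|$. Since $M_o$ is independent of $M_n$, its full expectation is at most
$$6\,\E\|M_o\|\,\Big(\E\big[|u|^2\|PM_n\Pi\|_F^2\big]\Big)^{1/2}\big(\E|u|^{-4}\big)^{1/2}\le C\,\Gamma\sqrt d\,(n_1/n)^a.$$
Substituting both bounds into (\ref{eq:split}) proves the theorem. \qed

\section{The Krasulina update}

In this section $b=ecB$, so that $1/m\ge A_o\ln b$.

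\subsection{Proof of Lemma~\ref{lem:good}}

(i) This is trivial if $K=n$. Otherwise $s((K,n])\le2m/N$, and by Lemma~\ref{lem:window}(b) it fails with probability at most $e^{-N/(Cm)}$.

(ii) The norms in question are at most $1+\eta((j,k])$. By Markov's inequality in $L^{1/m}$, a given pair $j,k$ fails with probability at most $(C/\Lambda)^{1/m}\le e^{-N/m}$.

(iii) This is trivial if $N=1$. Suppose next that $N>cB$. Each factor $L_k+R_k$ has least singular value at least $e^{-h_k\lambda_1}-\rho_k\ge e^{-2h_kB}$. So the least singular value of $H$ is at least $N^{-2cB}$. This is at least $b^{-2N}$, because $cB\ln N\le cB\ln(cB)+N\le N\ln b$.

Finally, suppose that $2\le N\le cB$. Split $(n_o,k]$ into $N'=\lceil N\ln N\rceil$ windows $W_i$ with the same ratio of endpoints, which is at most $e^{1/N}$. All the $T_{W_i}$ are equal. Since $N'\le N\ln b\le n_o$, we have $s(W_i)\le2m/N$ and $\sum_is(W_i)\le m+mN'/n_o\le2m$. The $\eta(W_i)$ are independent, so Lemmas~\ref{lem:window}(b) and~\ref{lem:sum} give $\sum_i\eta(W_i)^2\le1/100$ except with probability $e^{-N/(Cm)}$. On this event Lemma~\ref{lem:convex} applies to every $H$, and also to every $H^T$ with the windows in reverse order. It gives the lower bound $2^{-N'}\ge b^{-N}$.

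By a union bound, the total failure probability is at most $3(Nn_o)^2e^{-N/(Cm)}$. Since
$$\ln n_o=2\ln(cB)+\ln(1/m)\le2/(A_om)+\ln(1/m),$$
this is at most $e^{-N/(2Cm)}$ when $A_o$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:smallball}}

Fix data that satisfy (i)--(iii) for some $N$. Until the last paragraph, probabilities and expectations refer to $g$ only.

\emph{Integration by parts.} Let $w(g)$ be a vector field that is smooth away from $0$ and homogeneous of degree zero, with $\nabla F\cdot w\ge1/20$ everywhere. Take a smooth nondecreasing function $\phi$ with bounded derivative, with $\phi'=1$ on $[-\epsilon,\epsilon]$ and $|\phi|\le2\epsilon$. Then
\begin{equation}
\tfrac1{20}\Pr(|F|\le\epsilon)\le\E[\phi'(F)\nabla F\cdot w]=\E[\phi(F)(g\cdot w-\dv w)]\le2\epsilon\,\E|g\cdot w-\dv w|.\label{eq:ibp}
\end{equation}
There is no boundary term at the origin, because $w$ is bounded and $d\ge2$.

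If $N=1$, then by (i) we can take $w=v$. This gives $\Pr(|F|\le\epsilon)\le40\epsilon$.

\emph{The vector field.} For $N\ge2$, let $J=J(g)$ be the Jacobian of $g\mapsto V_K$, and define
$$U=(JJ^T+\Lambda^{-2}I)^{-1},\qquad w=J^TUv,\qquad z=\Lambda^{-2}Uv.$$
Then $Jw=v-z$, $|Jw|\le1$ and $|w|\le\Lambda/2$. Taking the inner product of $U^{-1}z=\Lambda^{-2}v$ with $z$ gives
$$\Lambda^2|J^Tz|^2+|z|^2=v\cdot z.$$
Suppose that $|z|\ge0.9$. Then $v\cdot\widehat z\ge|z|\ge0.9$, so (iii) applies to $\widehat z$ and gives $2|z|^2\le v\cdot z\le|z|$, a contradiction. Hence $|z|<0.9$.

The Jacobian $H$ of $V_K\mapsto V_n$ satisfies $|H^Tv-v|\le1/20$, by (i). Therefore
$$\nabla F\cdot w=H^Tv\cdot Jw\ge v\cdot(v-z)-1/20\ge1/20.$$

\emph{Its divergence.} Let a dot denote differentiation along a unit direction in $g$. By the chain rule, (ii) and Lemma~\ref{lem:rem},
$$\|\dot J\|\le\Lambda^3\sum_{k=n_o+1}^K\frac{\rho_k}{|V_{k-1}|}.$$
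We have $\dot w=\dot J^TUv-J^TU(\dot JJ^T+J\dot J^T)Uv$, where $\|U\|\le\Lambda^2$, $\|J^TU\|\le\Lambda/2$ and $\|J^TUJ\|\le1$. So $|\dot w|\le3\Lambda^2\|\dot J\|$, and
$$|\dv w|\le3d\Lambda^5\sum_{k=n_o+1}^K\frac{\rho_k}{|V_{k-1}|}.$$

Let $k\le K$. By (iii), $|V_k(g+tv)-V_k(g+t'v)|\ge|t-t'|/\Lambda$. Conditioning on $Pg$, we get $\Pr(|V_k|\le\tau)\le2\Lambda\tau/\sqrt{2\pi}\le\Lambda\tau$. Lemma~\ref{lem:rem} also gives $|V_k|\ge N^{-cB}|g|$, and so $\Pr(|V_k|\le\tau)\le N^{2cB}\tau^2$, since $d\ge2$. Thus
$$\E\frac1{|V_k|}\le\int_0^\infty\min\Big(1,\frac\Lambda y,\frac{N^{2cB}}{y^2}\Big)dy\le2+2\Lambda\,cB\ln N\le4\Lambda^2.$$
As $\sum_k\rho_k\le Cm$ and $\E|g\cdot w|\le\sqrt d\,\Lambda$, (\ref{eq:ibp}) yields $\Pr(|F|\le\epsilon)\le Cd\Lambda^7\epsilon$.

\emph{Averaging over the data.} Let $N^*$ be the least $N$ for which (i)--(iii) hold. It is finite almost surely. We can take $Q=40$ if $N^*=1$, and $Q=Cd\,b^{CN^*}$ otherwise. By Lemma~\ref{lem:good},
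$$\E Q^2\le C+Cd^2\sum_{N\ge2}b^{2CN}e^{-(N-1)/(Cm)}.$$
Since $\ln b\le1/(A_om)$, the sum is at most $2e^{-1/(2Cm)}$ when $A_o$ is large. \qed

\subsection{Proof of Lemma~\ref{lem:cone}}

Let $y_i=ne^{-i/a}$. For those $i\ge1$ with $y_i\ge n_o$, put $W_i=(y_i,y_{i-1}]$ and $\eta_i=\eta(W_i)$. Then $T_{W_i}=e^{-D/\Delta}$ fixes $v$ and has norm $1/e$ on $v^\perp$. Also $s(W_i)\le2mn_o/(ay_i)$.

Let $\nu$ be the least positive integer such that $\eta_i\le1/20$ whenever $y_i\ge\nu n_o$. List the $y_i$ that are at least $Nn_o$ in increasing order, with index $\ell=0,1,\dots$. The $\ell$th one is at least $Nn_o(1+\ell/a)$, so Lemma~\ref{lem:window}(b) gives
\begin{equation}
\Pr(\nu>N)\le\sum_{\ell\ge0}e^{-N(a+\ell)/(Cm)}\le2e^{-aN/(Cm)}.\label{eq:nu}
\end{equation}
Let $i^*$ be the largest index with $y_{i^*}\ge\nu n_o$, or $0$ if there is none, and write $y=y_{i^*}$. In both cases $y\le e^{1/a}\nu n_o$, so $e^{-i^*}=(y/n)^a\le e(\nu n_o/n)^a$.

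Consider a window $W_i$ with $i\le i^*$, which takes $V$ to $V'$. We have $|PV'|\le|PV|/e+\eta_i|V|$. If $|PV|\le|V|/2$, then $|PV'|\le0.24|V|$ and $|V'|\ge0.8|V|$. So the property $\Psi\le1/4$ passes from the start of the window to its end. If instead $|PV|>|V|/2$, then $|PV'|\le e^{-1+6\eta_i}|PV|$.

When $\Psi_n>1/4$, the second case must occur in all these windows, and $|V_n|\le2|PV_n|$. Hence $|F(g)|\le|V_n|\le Y(n_o/n)^a|g|$, where
$$Y=2e\,\nu^a\,\exp\Big(6\sum_i\min(\eta_i,1)\Big)\,\big(1+\eta((n_o,y])\big).$$

By independence and Lemma~\ref{lem:window}(b), the sixth moment of the exponential is at most
$$\prod_i\big(1+C\sqrt{s(W_i)}\big)\le\exp\Big(C\sqrt{m/a}\sum_{\ell\ge0}e^{-\ell/(2a)}\Big)\le C^a.$$
On the event $\nu=N$ the point $y$ is deterministic, and for deterministic $y$ the last factor of $Y$ has $L^6$ norm at most $C$. By H\"older's inequality,
$$\|Y\|_{L^2}\le C^a\sum_{N\ge1}N^a\Pr(\nu=N)^{1/6}.$$
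The sum is bounded by an absolute constant, by (\ref{eq:nu}) and $N^a\le e^{a(N-1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:kras}}

Given the data, $F(g)/|g|$ is independent of $|g|$, and $\Pr(|g|\le2\sqrt d)\ge3/4$. So by Theorem~\ref{thm:smallball}, the event $|F(g)|\le\epsilon|g|$ has conditional probability at most $3\sqrt d\,Q\epsilon$. Lemma~\ref{lem:cone} and Cauchy--Schwarz now give, for all $n\ge n_o$,
\begin{equation}
\Pr(\Psi_n>1/4)\le\Theta\,(n_o/n)^a,\qquad\Theta=C^a\sqrt d\,\big(1+de^{-1/(Cm)}\big).\label{eq:tail}
\end{equation}

Next consider step $k$. Let $V=\widehat V_{k-1}$, $\Psi=\Psi_{k-1}$ and $\xi(V)=(X_k\cdot V)X_k-(X_k\cdot V)^2V$. Since $\xi(V)\perp V$,
$$\Psi_k\le|P(V+\gamma_k\xi(V))|^2\le\Psi-2\gamma_k(V\cdot v)(\xi(V)\cdot v)+\gamma_k^2|\xi(V)|^2.$$
As in \cite{BDF13}, the conditional mean of $(V\cdot v)(\xi(V)\cdot v)$ is $(1-\Psi)(\lambda_1-V^TAV)\ge\Delta\Psi(1-\Psi)$.

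The map $\xi$ is $4B$-Lipschitz on the unit ball, and $\E|\xi(\pm v)|^2=\sigma^2$. One of $\pm v$ is within $\sqrt{2\Psi}$ of $V$. So the conditional mean of $|\xi(V)|^2$ is at most $2\sigma^2+64B^2\Psi$. Also $64\gamma_k^2B^2\le64m/k\le a/(4k)$, and $2\Psi(1-\Psi)\ge\frac32(\Psi-\mathbf 1\{\Psi>1/4\})$. With $\alpha=5a/4$, we obtain
$$\E\Psi_k\le\Big(1-\frac\alpha k\Big)\E\Psi_{k-1}+\frac{3a}{2k}\Pr(\Psi_{k-1}>1/4)+\frac{2c^2\sigma^2}{k^2}.$$

For $k\ge n_o$ we have $\prod_{i=k+1}^n(1-\alpha/i)\le((k+1)/(n+1))^\alpha\le C(k/n)^\alpha$. Unroll the recurrence, insert (\ref{eq:tail}), and apply (\ref{eq:sum}) with $\theta=a/4$ and $\theta=\alpha-1\ge a/4$:
$$\E\Psi_n\le C\Big(\frac{n_o}n\Big)^\alpha+C\sum_{k=n_o+1}^n\Big(\frac kn\Big)^\alpha\Big(\frac{a\Theta}k\Big(\frac{n_o}k\Big)^a+\frac{c^2\sigma^2}{k^2}\Big)\le C\Theta\Big(\frac{n_o}n\Big)^a+\frac{Cc^2\sigma^2}{an}.\eqno\square$$

\section{Lower bounds}

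In all three examples $v=e_1$, and every data point is parallel or orthogonal to $v$. Let
$$Z_k=\ln\frac{|PV_k|}{|V_k\cdot v|},\qquad\text{so that}\qquad\Psi_k=\frac1{1+e^{-2Z_k}}.$$
Up to scaling, both updates apply $I+\gamma'X_kX_k^T$. Here $\gamma'=\gamma_k$ for Oja, and $\gamma'$ is given by (\ref{eq:eff}) for Krasulina. In either case,
\begin{equation}
X_k\parallel v\ \text{ and }\ \gamma_k|X_k|^2<1\quad\Longrightarrow\quad Z_k-Z_{k-1}\ge\ln(1-\gamma_k|X_k|^2).\label{eq:par}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Constants in this proof do not depend on $A_2$, which is chosen last.

\emph{One step.} Put $\epsilon=\sqrt{\lambda_2/B}=(2(d-1))^{-1/2}$ and $t=\gamma_k\sqrt{B\lambda_2}$. Then $\gamma_k\lambda_2=\epsilon t$ and $q^2/(2k^2)\le t^2\le q^2/k^2$.

If $X_k\perp v$, let $\zeta$ be the squared cosine of the angle between $X_k$ and $PV_{k-1}$, and let $\chi=(d-1)\zeta$. By rotational invariance, $\zeta$ is independent of the past. Moreover $\zeta/(1-\zeta)$ is a ratio of independent chi-squared variables with $1$ and $d-2$ degrees of freedom. So for large $d$,
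\begin{equation}
\E\chi=1,\qquad\E\chi^4\le C,\qquad\|\ln(1-\zeta)\|_{L^4}\le C/d.\label{eq:sphere}
\end{equation}
In such a step $\gamma'$ is almost surely finite, and $e^{2Z}$ is multiplied by $1-\zeta+\zeta(1+\gamma'B)^2\ge1-\zeta$. If $\gamma_kB\zeta=2\epsilon t\chi<1$, then $\gamma'\ge\gamma_k$, and the multiplier is at least $1+(4\epsilon t+2t^2)\chi$.

Combining this with (\ref{eq:par}), for $k\ge4c\lambda_1$ we have $Z_k-Z_{k-1}\ge\xi_k$, where the $\xi_k$ are independent and
$$\xi_k=\begin{cases}\ln(1-2\gamma_k\lambda_1)&\text{if }X_k\parallel v,\\
\frac12\ln\big(1+(4\epsilon t+2t^2)\chi\big)&\text{if }X_k\perp v\text{ and }2\epsilon t\chi<1,\\
\frac12\ln(1-\zeta)&\text{otherwise.}\end{cases}$$
Suppose $t\le1$. Use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the moments (\ref{eq:sphere}), and $\gamma_k\lambda_1\le2\epsilon t$. Bound the indicator of the third case by $2\epsilon t\chi$ or by its square. This gives $\E\xi_k^2\le Ct^2$ and
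$$\E\xi_k\ge-\gamma_k\lambda_1+\epsilon t+\frac{t^2}2-Ct^2(\epsilon^2+t^2).$$
So there is an absolute $t_o\in(0,1)$ such that, for large $d$ and $k\ge q/t_o$,
$$\E\xi_k\ge-\frac ak+\frac{q^2}{8k^2},\qquad\E\xi_k^2\le\frac{Cq^2}{k^2}.$$
Such $k$ exceed $4c\lambda_1$, because $c\lambda_1\le q/\sqrt{d-1}$.

\emph{The later steps.} Let $j_1=\max(n_o,\lceil q/t_o\rceil)$. Then $j\le j_1\le Cj$, so $n\ge2j_1$ if $A_2$ is large. The sum of the $\xi_k$ over $j_1<k\le n$ has variance at most $C\mu$. Its mean is at least
$$\frac{q^2}{32j_1}-a\ln\frac nj\ \ge\ \frac{q^2}{32j_1}-\frac\mu{2A_2}-\frac12\ln d\ \ge\ \kappa\mu-\frac12\ln d,$$
for an absolute constant $\kappa>0$.

\emph{The early steps.} There are steps $n_o<k\le j_1$ only if $j_1\le Cq$, and in that case $q\le C\mu$. A step orthogonal to $v$ lowers $Z$ by at most $-\frac12\ln(1-\zeta)$. A step parallel to $v$ lowers it by at most $\ln(1+4\gamma_k\lambda_1)\le\sqrt{4c\lambda_1/k}$. For Oja this holds at all $k$, and for Krasulina it follows from (\ref{eq:par}) when $k\ge4c\lambda_1$. The sum of these nonnegative losses has expectation at most
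$$4\sqrt{c\lambda_1j_1}+Cj_1/d\le Cq\,d^{-1/4}\le C\mu\,d^{-1/4}.$$

\emph{Conclusion.} With probability at least $0.9$, we have $Z_{n_o}\ge\frac12\ln d-C$. Apply Chebyshev's inequality to the later steps and Markov's to the early ones. For large $A_2$, with probability at least $3/4$ we get $Z_n\ge\kappa\mu/2-C\ge1$. Hence $\E\Psi_n\ge\frac34(1+e^{-2})^{-1}>1/2$.

For Krasulina's update with $n_o<4c\lambda_1$, condition on the event that $X_k\perp v$ for all $n_o<k<4c\lambda_1$. It has probability at least $2^{-4c\lambda_1}$, and the argument above applies under this conditioning. \qed

\subsection{Proof of Theorem~\ref{thm:init}}

Here $\gamma_k|X_k|^2=a/k\le1/2$. By (\ref{eq:par}),
$$Z_n\ge Z_{n_o}-\sum_{k=n_o+1}^n\Big(\frac ak+\frac{a^2}{k^2}\Big)\ge Z_{n_o}-a\ln\frac n{n_o}-1.$$
So $\Psi_n\ge1/2$ whenever the initial Gaussian vector satisfies $|g\cdot v|\le e^{-1}(n_o/n)^a|Pg|$. With probability at least $1/C$ we have $|Pg|\ge\sqrt d/2$, and $g\cdot v$ is an independent standard normal variable. The bound follows. \qed

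\subsection{Proof of Theorem~\ref{thm:cube}}

Let $\ell=\lfloor cB\rfloor$. Take $X=\pm\sqrt B\,e_1$ with probability $3/4$, and $X=\pm\sqrt{k/c}\,e_2$ with probability $1/(4\ell)$ for each $k=1,\dots,\ell$, with fair signs. Then $\lambda_1=3B/4$ and $\lambda_2\le B/4$, so $c_o=2c\Delta\ge cB\ge2$.

With probability $(4\ell)^{-\ell}$, we have $X_k=\pm\sqrt{k/c}\,e_2$ for all $k\le\ell$. Each of these steps has $\gamma_k|X_k|^2=1$, and sends a unit vector $(x,y)$ to $(x^3,y(1+x^2))$. Since $1+x^2\ge y^2$, it follows that $Z_k\ge3Z_{k-1}$. Thus $Z_\ell\ge3^\ell Z_0$.

For $k>\ell$ we have $\gamma_kB<1$. A step along $e_2$ then does not lower $Z$, and by (\ref{eq:par}) a step along $e_1$ lowers it by at most $-\ln(1-cB/k)$. Hence
$$Z_n\ge3^\ell Z_0-cB\ln n-O(1),$$
where the implied constant depends on $cB$. Since $\Pr(Z_0\ge z)=\frac2\pi\arctan e^{-z}$, the right side is nonnegative with probability $\Omega(n^{-cB/3^\ell})$. On that event $\Psi_n\ge1/2$. \qed

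\end{document}
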